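# The price of worst-case, online changepoint detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any sequential changepoint procedure can be replaced by one whose worst-case response delay is close to the average-case delay of the original, at all alternatives simultaneously. The pre-change distribution is known, and the bounds are non-asymptotic and dimension-free. First, every procedure is matched by a mixture Shiryaev–Roberts rule with at least the same patience and at most three times the delay. Second, a delay factor of $1+\varepsilon$ can always be achieved by dividing the patience by $2+\log(1/\varepsilon)$, and a divisor of $\log(1/\varepsilon)-1$ is sometimes necessary. Third, for changes in a $p$-variate Gaussian mean, no patience need be lost and the new procedure can be online. The minimax delays of Lorden, Pollak and Shiryaev then agree, with or without the online constraint, up to an additive constant and a factor $1+O(1/L)$, where $L$ is the logarithm of the ratio of patience to delay. This holds uniformly over $p$ and over all sets of alternatives, and the order $1/L$ is sharp.

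## 1 Introduction

Networks of seismometers, servers or medical monitors produce many streams at once, and their operators want to learn quickly when the streams change. The change may come at an awkward moment, just after the noise has pointed in the wrong direction. Moreover, the monitor can keep only a summary of what it has seen. This paper asks how much delay these two difficulties must cost.

Both are central to the work of Chen, Wang and Samworth (2022). They call a procedure *online* if its storage and its work per observation do not grow with the length of the stream, and they regard this as a severe restriction. They construct such a procedure for a change of size $\vartheta$ and effective sparsity $s$ in a $p$-variate Gaussian mean. Up to logarithmic factors, their delay bound is $(s\wedge\sqrt p)/\vartheta^2$ on average over the pre-change data, but $s/\vartheta^2$ for the worst pre-change data. For particular alternatives one can design other methods, based on windows or grids (Xie and Siegmund, 2013; Chan, 2017; Moen, 2025). This leaves open whether, for some alternatives in some dimension, worst-case or online detection is intrinsically harder than unrestricted average-case detection.

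To formulate the question, let $X_1,X_2,\ldots$ take values in a standard Borel space $\mathcal X$. Under the null $\mathbb P_0$, they are independent with known distribution $P$. For $z\in\mathbb N_0$ and a law $Q$ on $\mathcal X^{\mathbb N}$, under $\mathbb P_{z,Q}$ the first $z$ observations are as under the null, while $(X_{z+1},X_{z+2},\ldots)$ is independent of them and has law $Q$. If $Q$ is i.i.d. with marginal $P_\theta$, we write $\theta$ in place of $Q$. The *Gaussian model* has $P=\mathcal N_p(0,I_p)$ and $P_\theta=\mathcal N_p(\theta,I_p)$ for $\theta\in\mathbb R^p$.

We allow randomisation through independent uniform variables $U_1,U_2,\ldots$, and set $\mathcal F_n:=\sigma(X_i,U_i:i\le n)$. A *procedure* is an $(\mathcal F_n)$-stopping time $N$ with values in $\mathbb N\cup\{\infty\}$, and its *patience* is $\mathbb E_0N$. Its worst-case delay (Lorden, 1971), average-case delay (Pollak, 1985) and stationary delay (Shiryaev, 1963) are
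$$
D^{\rm wc}_Q(N):=\sup_{z\ge0}\operatorname{ess\,sup}\mathbb E_{z,Q}\{(N-z)_+\mid\mathcal F_z\},\qquad
D^{\rm av}_Q(N):=\sup_{z:\,\mathbb P_0(N>z)>0}\mathbb E_{z,Q}(N-z\mid N>z),
$$
$$
D^{\rm st}_Q(N):=\frac1{\mathbb E_0N}\sum_{z\ge0}\mathbb E_{z,Q}(N-z)_+ .
$$
The last is defined when the patience is finite. It is a weighted average of the conditional delays, so $1\le D^{\rm st}_Q\le D^{\rm av}_Q\le D^{\rm wc}_Q$. Truncating $N$ does not increase $D^{\rm av}_Q$ or $D^{\rm wc}_Q$, so it is harmless to assume that the patience is finite.

Our main contribution is to reverse these inequalities, by changing the procedure. Theorem 1 is an approximate complete class theorem: whatever $N$ is, some mixture Shiryaev–Roberts rule is at least as patient and has worst-case delay at most $3D^{\rm av}_\theta(N)$ for every $\theta$. Theorem 2 and Proposition 3 determine, up to an additive 3, the factor by which patience must fall if the delay factor is to be $1+\varepsilon$. Theorems 4 and 5 show that in the Gaussian model, neither the worst case nor the online requirement costs anything at first order.

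Earlier comparisons of the criteria are of two kinds. For a single known alternative, the CUSUM rule of Page (1954) minimises $D^{\rm wc}$ (Moustakides, 1986), and the rule of Shiryaev (1963) and Roberts (1966) minimises $D^{\rm st}$ (Pollak and Tartakovsky, 2009); see also Pollak and Siegmund (1985), Moustakides (2008) and Tajer (2026). For composite alternatives, the agreement of the criteria and the optimality of mixtures are known as the patience $\gamma$ tends to infinity with the model fixed (Lorden, 1971; Pollak, 1987; Lai, 1998; Siegmund and Yakir, 2008). There the leading term is $\log\gamma$ divided by a Kullback–Leibler divergence, which in high dimensions may be far from attainable. We instead compare procedures directly, and never need to know the optimal delay. In a different direction, Ramdas (2026a,c) represents procedures as threshold crossings of e-detectors, which leaves their delays unchanged, and Ramdas (2026b) characterises when a delay of smaller order than the patience is possible.

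Section 2 describes the procedures and Section 3 states their guarantees. The proofs are in Section 4, supported by the auxiliary results of Section 5.

### 1.1 Notation

We write $\mathbb N_0:=\mathbb N\cup\{0\}$, $[J]:=\{1,\ldots,J\}$ and $x_+:=x\vee0$. For integers $u\le v$, the interval $(u,v]$ is $\{u+1,\ldots,v\}$. The symbols $C,C_1,C_2$ denote universal constants. We have not tried to optimise the constants in the Gaussian results.

## 2 Procedures built from a given procedure

Throughout, $N$ is an arbitrary procedure with patience $\gamma<\infty$.

### 2.1 The stationary version

Suppose that $N$ is restarted after each declaration. Its state $H_n$ is the string of pairs $(X_i,U_i)$ seen since the last restart. At time $n$ we append $(X_n,U_n)$ to $H_{n-1}$. If $N$ stops on the resulting string, we set $\xi_n:=1$ and let $H_n$ be empty. Otherwise we set $\xi_n:=0$ and let $H_n$ be that string.

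We draw $H_0$, independently of everything else, from
$$
\mu(\cdot):=\frac1\gamma\sum_{k\ge0}\mathbb P_0\bigl\{N>k,\ (X_i,U_i)_{i\le k}\in\cdot\,\bigr\}.
$$
We call this the *stationary version* of $N$, and call the times $\tau_1<\tau_2<\cdots$ at which $\xi_n=1$ its *alarms*. By Lemma 7, the alarms are stationary with rate $1/\gamma$ under the null, and $\mathbb E_{0,Q}\tau_1=D^{\rm st}_Q(N)$.

### 2.2 Mixture rules

For mixture rules we use the following assumption. It holds for finite families dominated by $P$, and in the Gaussian model.

**(A)** The set $\Theta$ is a locally compact, separable metric space, and $P_\theta$ has a jointly measurable density $\ell_\theta(x)$ with respect to $P$. For each $x$, the map $\theta\mapsto\ell_\theta(x)$ is continuous and vanishes at infinity.

For a measure $\pi$ on $\Theta$ and a threshold $A>0$, define
$$
\Lambda^\pi_{u,n}:=\int\prod_{i=u+1}^n\ell_\theta(X_i)\,\pi(d\theta),\qquad
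R^\pi_{u,n}:=\sum_{v=u}^{n-1}\Lambda^\pi_{v,n},\qquad
T_{\pi,A}:=\inf\{n\ge1:R^\pi_{0,n}\ge A\}.
$$
When $\pi$ is a probability measure, or *prior*, this is the mixture Shiryaev–Roberts rule (Pollak, 1987). Its patience is at least $A$ by Lemma 8.

### 2.3 A likelihood-free conversion

Let $g_k(x_1,\ldots,x_k)$ be the expectation of $\xi_1+\cdots+\xi_k$ when the stationary version is fed $x_1,\ldots,x_k$, with $H_0$ and the $U_i$ integrated out. Set
$$
G(u,v):=g_{v-u}(X_{u+1},\ldots,X_v),\qquad G(u,u):=0 .
$$
This is the expected number of alarms in $(u,v]$ if the real past is replaced by a simulated one. It is non-decreasing in $v$. For $c>0$, call $(u,v]$ *$c$-heavy* if $G(u,v)\ge c$. Let $\kappa_c(u,v)$ be the largest number of disjoint $c$-heavy intervals contained in $(u,v]$. Clearly
$$
\kappa_c(u,v)+\kappa_c(v,w)\le\kappa_c(u,w).\tag{1}
$$

Given $\varepsilon\in(0,1]$, put $\delta:=\varepsilon/(1+\varepsilon)$ and
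$$
\Gamma_n:=\int_\delta^{1/2}\frac{\kappa_c(0,n)}{1-c}\,dc,\qquad
N_\varepsilon:=\inf\bigl\{n\ge1:\kappa_{1/2}(0,n)\ge1\ \text{ or }\ U_n<1-e^{-(\Gamma_n-\Gamma_{n-1})}\bigr\}.
$$
Thus $N_\varepsilon$ stops as soon as it finds a $1/2$-heavy interval, and lighter intervals make it stop with some probability.

### 2.4 An online variant for Gaussian data

In the Gaussian model, slightly more data can be exchanged for a much lower false alarm rate. Given $\varepsilon\in(0,1/6]$ and a delay scale $d\ge1$, set
$$
\Delta:=\lceil\varepsilon d\rceil,\qquad h:=\lceil4/\varepsilon^2\rceil,\qquad J:=\lceil\log_2(1/\varepsilon)\rceil .
$$
For $0\le k\le J$, set $\rho_k:=(1+k\varepsilon)^{-1/2}$ and $\Delta_k:=(1+k\varepsilon)\Delta$. Note that $J\varepsilon\le1$.

Divide the input of the stationary version into blocks of length $\Delta$. Let $f_{0,n}(y_1,\ldots,y_n)$ be the conditional probability that $\tau_1\le n\Delta$, given that the first $n$ block sums are $\sqrt\Delta\,y_1,\ldots,\sqrt\Delta\,y_n$. The deviations of the observations from their block means are independent of the block sums, with a law that is free of $\theta$. Hence one function $f_{0,n}$ serves for all $\theta$. For a standard Gaussian vector $Z$, define
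$$
(\mathcal O_\rho f)(y):=\mathbb Ef\bigl(\rho y+\sqrt{1-\rho^2}\,Z\bigr),\qquad f_{k,n}:=\mathcal O_{\rho_k}f_{0,n}.
$$
The procedure $N_{\varepsilon,d}$ is as follows.

1. Interpolate the partial sums $B_n:=X_1+\cdots+X_n$ to a path $(B_t)_{t\ge0}$, using on $[n-1,n]$ a Brownian bridge generated from $U_n$.
2. At each *level* $k\in[J]$, form the normalised increments $y^{(k)}_i:=\Delta_k^{-1/2}(B_{i\Delta_k}-B_{(i-1)\Delta_k})$.
3. Declare a change at the first time of the form $\lceil v\Delta_k\rceil$ for which $f_{k,v-u}(y^{(k)}_{u+1},\ldots,y^{(k)}_v)\ge2^{-k}$ for some $u$ with $(v-h)_+\le u<v$.

The path is needed only at block endpoints. Each level stores its last $h$ increments, one unfinished increment and its position in the current block. The storage is therefore $O(p\varepsilon^{-2}\log(1/\varepsilon))$ real numbers, whatever $N$, $\gamma$ and $d$ are. At most $Jh$ fixed functions are evaluated per observation, so $N_{\varepsilon,d}$ is online.

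## 3 Theoretical analysis

### 3.1 Mixture rules

Our first result says that, up to a factor of three, designing a procedure amounts to choosing a prior.

**Theorem 1.** *Assume (A), and let $N$ be any procedure with patience $\gamma<\infty$.*

*(a) For each $A\in(0,\gamma)$ there is a prior $\pi$ such that*
$$
D^{\rm wc}_\theta(T_{\pi,A})\le\frac{D^{\rm st}_\theta(N)}{1-A/\gamma}\qquad\text{for all }\theta\in\Theta .
$$

*(b) There is a prior $\pi$ such that $T_{\pi,\gamma}$, whose patience is at least $\gamma$, satisfies*
$$
D^{\rm wc}_\theta(T_{\pi,\gamma})\le3D^{\rm av}_\theta(N)\qquad\text{for all }\theta\in\Theta .
$$

The comparison is pointwise in $\theta$, as in the complete class theorems of Wald (1950). Any adaptation of $N$ to sparsity, signal strength or other structure therefore passes to the mixture rule.

The average-case criterion of Chen, Wang and Samworth (2022) is the unconditional quantity $\bar{\mathbb E}_\theta(N):=\sup_{z\ge1}\mathbb E_{z,\theta}(N-z)_+$, and their procedures with nominal patience $\gamma$ satisfy $\mathbb P_0(N\le n)\le n/(4\gamma)$ for all $n$. For any such procedure and $m:=\lceil2\gamma\rceil$, the truncation $N\wedge m$ has patience at least $3m/4$ and stationary delay at most $\frac43\{\bar{\mathbb E}_\theta(N)+1\}$. Part (a) then gives a mixture rule with patience at least $\gamma$ and worst-case delay at most $4\{\bar{\mathbb E}_\theta(N)+1\}$. Every average-case bound of their type can thus be attained in the worst case.

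### 3.2 The price of the worst case

The next theorem needs no model for the post-change data, which in (a) and (b) may be dependent or non-stationary.

**Theorem 2.** *Let $N$ be any procedure with patience $\gamma<\infty$.*

*(a) For each $\varepsilon\in(0,1]$,*
$$
\mathbb E_0N_\varepsilon\ge\frac{\gamma}{2+\log(1/\varepsilon)}\qquad\text{and}\qquad D^{\rm wc}_Q(N_\varepsilon)\le(1+\varepsilon)D^{\rm st}_Q(N)\quad\text{for all }Q .
$$

*(b) There is a procedure $N'$ with $\mathbb E_0N'\ge\gamma/(3+\log\gamma)$ and $D^{\rm wc}_Q(N')\le D^{\rm st}_Q(N)$ for all $Q$.*

*(c) There is a non-randomised procedure $N'$ with $\mathbb E_0N'\ge\gamma$ and $D^{\rm wc}_Q(N')\le3D^{\rm av}_Q(N)$ for all i.i.d. $Q$.*

Both logarithms are necessary, including their leading constants. This is so even for a single known alternative, and even if we compare with the larger quantity $D^{\rm av}$.

**Proposition 3.** *In each of the following statements, the example consists of a distribution $P$ on three points, an i.i.d. law $Q$ and a procedure $N$ with patience $\gamma<\infty$.*

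*(a) For each $\varepsilon\in(0,1)$, there is an example in which $D^{\rm wc}_Q(N')\le(1+\varepsilon)D^{\rm av}_Q(N)$ implies $\gamma/\mathbb E_0N'\ge\log(1/\varepsilon)-1$.*

*(b) There are examples with $\gamma\to\infty$ in which $D^{\rm wc}_Q(N')\le D^{\rm av}_Q(N)$ implies $\gamma/\mathbb E_0N'\ge\{1-o(1)\}\log\gamma$.*

*(c) For each $c<e/2$, there is an example in which $\mathbb E_0N'\ge\gamma$ implies $D^{\rm wc}_Q(N')>cD^{\rm av}_Q(N)$.*

### 3.3 Gaussian case

In the Gaussian model the patience can be kept, or even multiplied by a factor $K$.

**Theorem 4.** *In the Gaussian model, let $N$ be any procedure with patience $\gamma<\infty$. Suppose that $\varepsilon\in(0,1/6]$, $d\ge1$ and $K\ge1$ satisfy $\varepsilon\log(\gamma/d)\ge16\log(2K)$. Then*
$$
\mathbb P_0(N_{\varepsilon,d}\le m)\le\frac m{2K\gamma}\qquad\text{for all }m\in\mathbb N,
$$
*so the online procedure $N_{\varepsilon,d}$ has patience at least $K\gamma$. Moreover, for every $\theta\in\mathbb R^p$ with $D^{\rm st}_\theta(N)\le d$,*
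$$
D^{\rm wc}_\theta(N_{\varepsilon,d})\le D^{\rm st}_\theta(N)+13\varepsilon d+6 .
$$

To interpret this result, take any $\Theta\subseteq\mathbb R^p$. Let $M^{\rm wc}$, $M^{\rm av}$ and $M^{\rm st}$ be the minimax delays over $\Theta$, among all procedures with finite patience at least $\gamma$, and let $L:=\log(\gamma/M^{\rm st})$. Apply Theorem 4 with $K=1$, $d=(1+1/L)M^{\rm st}$ and $\varepsilon=16/L$. For $L\ge96$, this gives
$$
M^{\rm st}\le M^{\rm av}\le M^{\rm wc}\le\Bigl(1+\frac CL\Bigr)M^{\rm st}+6,\tag{2}
$$
and the last bound is attained by an online procedure. If instead $\varepsilon$ is held fixed, then for large $L$ storage $O(p)$ suffices for a worst-case delay of $\{1+O(\varepsilon)\}M^{\rm st}+6$.

The order $1/L$ in (2) cannot be improved, as the Brownian limit of the univariate problem shows. For a single drift $\theta$, put $x:=\log(\gamma\theta^2/2)$. As $x\to\infty$, the optimal worst-case delay is $2\theta^{-2}\{x-1+o(1)\}$, attained by CUSUM (Beibel, 1996). The optimal stationary delay is $2\theta^{-2}\{x-1-0.577\ldots+o(1)\}$ (Shiryaev, 1963). Their ratio is $1+\{0.577\ldots+o(1)\}/L$.

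At the cost of a factor $\log L$ in the error, we can use mixture rules and treat all scales at once.

**Theorem 5.** *In the Gaussian model, let $N$ be any procedure with patience $\gamma<\infty$, and put $L_\theta:=2\vee\log\{\gamma/D^{\rm st}_\theta(N)\}$. There is a procedure $N'$ with patience at least $\gamma$ such that*
$$
D^{\rm wc}_\theta(N')\le\Bigl(1+\frac{C\log L_\theta}{L_\theta}\Bigr)D^{\rm st}_\theta(N)+C\qquad\text{for all }\theta\in\mathbb R^p.\tag{3}
$$
*It may be chosen to be either (a) a mixture rule $T_{\pi,\gamma}$, or (b) a non-randomised online procedure that stores at most $Cp\log^3(e\gamma)$ real numbers.*

### 3.4 Relaxation of assumptions

Any known, non-singular covariance matrix can be handled by whitening. Knowledge of $P$ is more important. Ramdas (2026c) constructs a composite null for which some procedure has patience $\gamma$ and worst-case delay 2, whereas every procedure with null probability at most $m/\gamma$ of stopping by time $m$, for all $m$, has delay of order $\gamma$. Mixture rules satisfy this inequality, so Theorem 1 has no direct analogue in that setting.

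Our results concern what is statistically possible. The priors come from a fixed-point argument. Although the work per observation in Theorems 4 and 5(b) does not grow with time, it includes the evaluation of fixed integrals, and we do not claim that it is polynomial in $p$. We also leave open the best constant in Theorem 2(c), which lies between $e/2$ and 3.

## 4 Proofs of main results

### 4.1 Proofs from Section 3.1

*Proof of Theorem 1.* Fix $A\in(0,\gamma]$. We will find a prior for which, under every $\theta$, few alarms of the stationary version precede $T_{\pi,A}$.

Let $\mathcal M$ be the set of Borel measures on $\Theta$ of mass at most 1, with the vague topology. It is convex, compact and metrisable. For $m\in\mathbb N$ and $\pi,\pi'\in\mathcal M$, define
$$
\varphi_m(\pi,\pi'):=\int\sum_{n=1}^m\mathbb P_{0,\theta}(\xi_n=1,\ R^\pi_{0,n}<A)\,\pi'(d\theta)
=\sum_{n=1}^m\mathbb E_0\bigl(\xi_n\Lambda^{\pi'}_{0,n}\mathbb 1_{\{R^\pi_{0,n}<A\}}\bigr).
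$$
This takes values in $[0,m]$ and is linear in $\pi'$. By (A), the map $\pi\mapsto R^\pi_{0,n}$ is continuous for every data sequence. Fatou's lemma therefore shows that $\varphi_m$ is lower semicontinuous in $\pi$.

By Lemma 7(a), we may shift the $n$th summand forward in time by $u=m-n$. This gives
$$
\varphi_m(\pi,\pi)=\mathbb E_0\Bigl(\xi_m\sum_{u=0}^{m-1}\Lambda^\pi_{u,m}\mathbb 1_{\{R^\pi_{u,m}<A\}}\Bigr).
$$
Since $R^\pi_{u,m}$ is non-increasing in $u$, the set of $u$ with $R^\pi_{u,m}<A$ is either empty or of the form $\{u_*,\ldots,m-1\}$. In the latter case the inner sum equals $R^\pi_{u_*,m}<A$. Hence $\varphi_m(\pi,\pi)\le A\,\mathbb E_0\xi_m=A/\gamma$ for every $\pi$.

By Lemma 10, the set $\mathcal M_m:=\{\pi:\sup_{\pi'}\varphi_m(\pi,\pi')\le A/\gamma\}$ is non-empty. These sets are closed and decrease with $m$, so some $\pi$ belongs to all of them. Adding mass to $\pi$ can only decrease $\varphi_m(\pi,\pi')$, so we may take $\pi$ to be a prior.

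Write $T:=T_{\pi,A}$, fix $\theta$, and set $q_i:=\mathbb P_{0,\theta}(\tau_i<T)$. Taking $\pi'$ to be the point mass at $\theta$ and letting $m\to\infty$, we obtain
$$
\sum_{i\ge1}q_i=\sum_{n\ge1}\mathbb P_{0,\theta}(\xi_n=1,\ T>n)\le A/\gamma.\tag{4}
$$

Suppose that $\mathbb E_{0,\theta}\tau_i<\infty$, and let $T'$ be the rule $T$ applied to $X_{\tau_i+1},X_{\tau_i+2},\ldots$. By Lemma 8(b),
$$
T\wedge m\le\tau_i+\mathbb 1_{\{\tau_i<T\}}(T'\wedge m).
$$
Under $\mathbb P_{0,\theta}$, the strong Markov property shows that $T'$ has the law of $T$ and is independent of $\{\tau_i<T\}$. Therefore
$$
(1-q_i)\,\mathbb E_{0,\theta}(T\wedge m)\le\mathbb E_{0,\theta}\tau_i.\tag{5}
$$
This also holds trivially when the right-hand side is infinite.

Now $D^{\rm wc}_\theta(T)=\mathbb E_{0,\theta}T$ by Lemma 8(b). Part (a) follows from (4), (5) with $i=1$ and Lemma 7(b), on letting $m\to\infty$. For (b), take $A=\gamma$ and add the cases $i=1,2$ of (5). Since $2-q_1-q_2\ge1$, we find that $\mathbb E_{0,\theta}T\le\mathbb E_{0,\theta}(\tau_1+\tau_2)\le3D^{\rm av}_\theta(N)$. ∎

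### 4.2 Proofs from Section 3.2

The main step is to count heavy intervals under the null. If they are selected from left to right, the selection depends on the real past, which $G$ ignores. We avoid this bias by selecting from right to left.

**Proposition 6.** *For all $c>0$ and $m\in\mathbb N$, we have $\mathbb E_0\kappa_c(0,m)\le m/(c\gamma)$.*

*Proof.* Let $\mathcal G_u:=\sigma(X_{u+1},X_{u+2},\ldots)$. By Lemma 7(a),
$$
G(u,v)=\mathbb E_0(\xi_{u+1}+\cdots+\xi_v\mid\mathcal G_u).\tag{6}
$$
Set $u_0:=m$. Recursively, let $u_i$ be the largest $u\in\{0,\ldots,u_{i-1}-1\}$ with $G(u,u_{i-1})\ge c$, for as long as such a $u$ exists. Let $\nu$ be the number of successful steps.

We claim that $\nu\ge\kappa_c(0,m)$. Let $(a_1,b_1],(a_2,b_2],\ldots$ be disjoint $c$-heavy intervals in $(0,m]$, listed from the right, and put $a_0:=m$. If $u_{i-1}\ge a_{i-1}$, then $u_{i-1}\ge b_i$, so $G(a_i,u_{i-1})\ge G(a_i,b_i)\ge c$. Thus $u_i$ exists and $u_i\ge a_i$, and the claim follows by induction.

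The event $E_{i,u,v}:=\{\nu\ge i,\ u_i=u,\ u_{i-1}=v\}$ is determined by the variables $G(u',v')$ with $u'\ge u$, so it belongs to $\mathcal G_u$. On this event $G(u,v)\ge c$. By (6),
$$
c\,\mathbb P_0(E_{i,u,v})\le\mathbb E_0\{\mathbb 1_{E_{i,u,v}}(\xi_{u+1}+\cdots+\xi_v)\}.
$$
Sum over $i$, $u$ and $v$. The intervals $(u_i,u_{i-1}]$ are disjoint, so $c\,\mathbb E_0\nu\le\mathbb E_0(\xi_1+\cdots+\xi_m)=m/\gamma$. ∎

*Proof of Theorem 2.* Under $\mathbb P_{0,Q}$, the variable $G(0,k)$ is the conditional expectation of $\xi_1+\cdots+\xi_k$ given the data. Also $(j-\xi_1-\cdots-\xi_k)_+=\sum_{i\le j}\mathbb 1_{\{\tau_i>k\}}$ for $j\in\mathbb N$. Jensen's inequality gives
$$
\sum_{k\ge0}\mathbb E_{0,Q}\{j-G(0,k)\}_+\le\sum_{i=1}^j\mathbb E_{0,Q}\tau_i.\tag{7}
$$

(a) Fix $z,k\in\mathbb N_0$ and write $G:=G(z,z+k)$. By (1), we have $\kappa_c(0,z+k)\ge\kappa_c(0,z)+1$ for $0<c\le G$. Conditionally on $\mathcal F_z$ and all of the data, the probability that $N_\varepsilon>z+k$ is therefore at most
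$$
\mathbb 1_{\{G<1/2\}}e^{-(\Gamma_{z+k}-\Gamma_z)}
\le\mathbb 1_{\{G<1/2\}}\frac{1-(G\vee\delta)}{1-\delta}\le(1+\varepsilon)(1-G)_+.\tag{8}
$$
Under $\mathbb P_{z,Q}$, the variable $G$ is independent of $\mathcal F_z$ and has the law of $G(0,k)$ under $\mathbb P_{0,Q}$. Summing over $k$, and using (7) with $j=1$ and Lemma 7(b), proves the delay bound.

For the patience, restart $N_\varepsilon$ from scratch after each declaration, and let $\nu_m$ be the number of declarations by time $m$. Suppose that the run in progress at time $n$ began with observation $u+1$. Then $\kappa_{1/2}(u,n-1)=0$. Given $\mathcal F_{n-1}$ and $X_n$, the probability of a declaration at time $n$ is thus at most
$$
\kappa_{1/2}(u,n)-\kappa_{1/2}(u,n-1)+\int_\delta^{1/2}\frac{\kappa_c(u,n)-\kappa_c(u,n-1)}{1-c}\,dc .
$$
These increments telescope within each run, and different runs occupy disjoint intervals. By (1) and Proposition 6,
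$$
\mathbb E_0\nu_m\le\mathbb E_0\{\kappa_{1/2}(0,m)+\Gamma_m\}\le\frac m\gamma\Bigl\{2+\int_\delta^{1/2}\frac{dc}{c(1-c)}\Bigr\}=\frac m\gamma\{2+\log(1/\varepsilon)\}.
$$
By the elementary renewal theorem, $\mathbb E_0\nu_m/m\to1/\mathbb E_0N_\varepsilon$, which proves the patience bound.

(b) Take $\varepsilon=1/\gamma$, and modify $N_\varepsilon$ so that it also stops, independently, with probability $\delta$ at each step. For $k\ge1$, this multiplies the bound (8) by $(1-\delta)^k\le1/(1+\varepsilon)$. For $k=0$ we have $(1-G)_+=1$, so the factor $1+\varepsilon$ is not needed. The bound on $\mathbb E_0\nu_m$ increases by $m\delta\le m/\gamma$.

(c) Let $N':=\inf\{n:\kappa_1(0,n)\ge1\}$. For its restarted version $\nu_m\le\kappa_1(0,m)$, so $\mathbb E_0N'\ge\gamma$ as above. Moreover,
$$
\mathbb 1_{\{N'>z+k\}}\le\mathbb 1_{\{G(z,z+k)<1\}}\le\{2-G(z,z+k)\}_+ .
$$
The result follows from (7) with $j=2$ and Lemma 7(b). ∎

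*Proof of Proposition 3.* Fix $x\in(0,1)$ and $h\in\mathbb N$, and set
$$
s:=x^{1/h},\qquad r:=\frac{1-s}{1-sx},\qquad\lambda:=\frac{1-x}{1-sx}.
$$
Then $1-r=s\lambda$ and $1-\lambda=rx$. On $\{0,1,2\}$, let $P=(1-r,r,0)$ and let $Q$ be i.i.d. with marginal $(1-r,0,r)$.

The procedure $N$ keeps a counter, which increases by one on symbol 0 and returns to zero on symbol 1. It stops when the counter reaches $h$ or symbol 2 appears. Following Pollak (1985), we start the counter from its quasi-stationary law, which is
$$
w_a:=\frac{s^a(1-s)}{1-x},\qquad 0\le a<h .
$$
Indeed, $r=\lambda w_0$ and $(1-r)w_a=\lambda w_{a+1}$ for $a<h-1$. Hence $\mathbb P_0(N>z)=\lambda^z$, and given $N>z$ the counter has law $w$. It follows that $\gamma=1/(rx)$ and
$$
D^{\rm av}_Q(N)=\sum_{a=0}^{h-1}w_a\frac{1-(s\lambda)^{h-a}}r
=\frac1r\Bigl\{1-\frac{x(1-s)}{1-x}\cdot\frac{\lambda(1-\lambda^h)}{1-\lambda}\Bigr\}=\frac{\lambda^h}r .
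$$

Now let $N'$ have finite patience $\gamma'$. In the spirit of Moustakides (1986), we place changes at the times when the past is least helpful. Let $E_0$ be the sure event and $E_z:=\{X_z=1\}$ for $z\ge1$. Under the null, for each $n$ there is exactly one $z\in\{0,\ldots,n\}$ such that $E_z$ holds and $X_{z+1}=\cdots=X_n=0$. Symbol 0 has the same probability before and after the change, so
$$
\gamma'=\sum_{n\ge0}\mathbb P_0(N'>n)\le\sum_{z\ge0}\sum_{n\ge z}\mathbb P_{z,Q}(E_z,\ N'>n)
\le D^{\rm wc}_Q(N')\sum_{z\ge0}\mathbb P_0(E_z,\ N'>z).
$$
For $z\ge1$ we have $\mathbb P_0(E_z,\ N'>z)\le r\,\mathbb P_0(N'\ge z)$, so the last sum is at most $1+r\gamma'$. Consequently
$$
\frac{D^{\rm wc}_Q(N')}{D^{\rm av}_Q(N)}\ge\frac{\lambda^{-h}}{1+x\gamma/\gamma'},\qquad\text{where }\ \lambda^{-h}=\Bigl\{1+\frac{x(1-s)}{1-x}\Bigr\}^h.\tag{9}
$$
By truncation, (9) also holds when $\gamma'=\infty$. As $h\to\infty$, we have $\lambda^{-h}\to x^{-x/(1-x)}>x^{-x}$.

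For (a), take $x=\varepsilon$ and $h$ so large that $\lambda^{-h}\ge\varepsilon^{-\varepsilon}$. Then
$$
1+\varepsilon\gamma/\gamma'\ge\varepsilon^{-\varepsilon}e^{-\varepsilon}\ge1+\varepsilon\{\log(1/\varepsilon)-1\}.
$$
For (b), take $x=e^{-l}$ and $h=l^2$ with $l\in\mathbb N$. Bernoulli's inequality gives $\gamma/\gamma'\ge h(1-s)\ge l-1/2$, while $e^l\le\gamma\le2le^l$. For (c), use $\gamma/\gamma'\le1$ in (9), let $h\to\infty$, and then let $x\to1$. ∎

### 4.3 Proofs from Section 3.3

*Proof of Theorem 4.* Under $\mathbb P_{z,\theta}$, the path $B$ is a Brownian motion that acquires drift $\theta$ at time $z$. Its increments after time $z$ are independent of $\mathcal F_z$.

*Patience.* We use hypercontractivity in the manner of small-set expansion (see O'Donnell, 2014). Fix $k\in[J]$ and write $y_i:=y^{(k)}_i$, so that the $y_i$ are independent standard Gaussian vectors under the null. Let $\beta_{k,n}$ be the null probability that the condition in step 3 holds at level $k$ for some $v\le n$.

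Feed the stationary version with auxiliary null data whose normalised block sums are $\rho_ky_i+(1-\rho_k^2)^{1/2}Z_i$. Here the standard Gaussian vectors $Z_i$ and the deviations from the block means are drawn independently. Then $f_{k,n}(y_1,\ldots,y_n)$ is the conditional probability, given the $y_i$, of an alarm in the first $n$ blocks.

The state $H_{u\Delta}$ has law $\mu$ and is independent of all variables attached to later blocks. Hence $f_{k,v-u}(y_{u+1},\ldots,y_v)$ is the conditional probability, given $y_{u+1},y_{u+2},\ldots$, of an alarm in blocks $u+1,\ldots,v$. For $0\le u<v\le n$, it follows that
$$
f_{k,v-u}(y_{u+1},\ldots,y_v)\le\mathbb E_0\{f_{k,n}(y_1,\ldots,y_n)\mid y_{u+1},\ldots,y_n\}.
$$
The right-hand side is a martingale as $u$ decreases. Moreover, $f_{0,n}$ takes values in $[0,1]$ and has null mean at most $n\Delta/\gamma$. Doob's maximal inequality and Lemma 11 give
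$$
\beta_{k,n}\le4^k\|f_{k,n}\|_2^2\le4^k\|f_{0,n}\|^2_{1+\rho_k^2}\le4^k(n\Delta/\gamma)^{2/(1+\rho_k^2)}.\tag{10}
$$
The exponent equals $1+k\varepsilon/(2+k\varepsilon)$, which is at least $1+k\varepsilon/3$.

Put $\alpha:=2h\Delta/\gamma\le20d/(\varepsilon^2\gamma)$. Since $\varepsilon\log(20/\varepsilon^2)\le2$, our hypothesis yields
$$
\varepsilon\log(1/\alpha)\ge16\log(2K)-2\ge3\log(20K).
$$
Thus $\alpha<1$ and $4\alpha^{\varepsilon/3}\le1/(5K)$. For $n\le2h$, (10) now gives $\beta_{k,n}\le(n\Delta/\gamma)(5K)^{-k}$.

For $n>2h$, every interval of at most $h$ blocks in $(0,n]$ lies in one of the intervals $(ih,(i+2)h]$ with $0\le i\le\lceil n/h\rceil-2$. Hence $\beta_{k,n}\le(n/h)\beta_{k,2h}\le(2n\Delta/\gamma)(5K)^{-k}$. Each level completes at most $m/\Delta$ blocks by time $m$, so
$$
\mathbb P_0(N_{\varepsilon,d}\le m)\le\frac{2m}\gamma\sum_{k\ge1}(5K)^{-k}\le\frac m{2K\gamma}.
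$$
The patience is therefore at least $\sum_{m\ge0}\{1-m/(2K\gamma)\}_+\ge K\gamma$. This remains true after truncation at $\lceil2K\gamma\rceil$.

*Delay.* Fix $\theta$ with $D:=D^{\rm st}_\theta(N)\le d$. We show that at least one level is nearly as fast as $N$. For $0\le k\le J$, let $y^{(k)}_1,y^{(k)}_2,\ldots$ be independent $\mathcal N_p(\sqrt\Delta\,\theta/\rho_k,I_p)$ vectors, as they are after the change. Define $F_{k,0}:=0$, $F_{k,n}:=f_{k,n}(y^{(k)}_1,\ldots,y^{(k)}_n)$ and
$$
\Psi_k(c):=\sum_{n\ge0}\mathbb E(c-F_{k,n})_+,\qquad c\in(0,1].
$$
By Lemma 7(b),
$$
\Psi_0(1)=\sum_{n\ge0}\mathbb P_{0,\theta}(\tau_1>n\Delta)\le D/\Delta+1 .
$$
With $\sigma:=\rho_k/\rho_{k-1}$, we have $f_{k,n}=\mathcal O_\sigma f_{k-1,n}$, and $\sigma y^{(k)}_i+(1-\sigma^2)^{1/2}Z_i$ has the law of $y^{(k-1)}_i$. Jensen's inequality therefore gives $\Psi_k(c)\le\Psi_{k-1}(c)$. In particular, all of these sums are finite.

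Let $t_k$ be the mean of $\inf\{n:F_{k,n}\ge2^{-k}\}$, so that $t_k\le\sum_{n\ge0}\mathbb P(F_{k,n}<2^{-k})$. Since $c\mathbb 1_{\{F<c\}}\le(2c-F)_+-(c-F)_+$, we have
$$
2^{-k}t_k\le\Psi_k(2^{-(k-1)})-\Psi_k(2^{-k})\le\Psi_{k-1}(2^{-(k-1)})-\Psi_k(2^{-k}).
$$
Telescoping gives $\sum_{k=1}^J2^{-k}t_k\le D/\Delta+1$. On the other hand,
$$
\sum_{k=1}^J\frac{2^{-k}}{1+k\varepsilon}\ge1-2^{-J}-2\varepsilon\ge1-3\varepsilon\ge\frac1{1+6\varepsilon}.
$$
Hence some $k\in[J]$ satisfies $(1+k\varepsilon)t_k\le(1+6\varepsilon)(D/\Delta+1)$. For this $k$ we have $t_k\le4/\varepsilon\le\varepsilon h$.

The first block at level $k$ that lies wholly after the change begins by time $z+2\Delta$. Apply Lemma 9 from that block onwards, and allow one time unit for rounding. This gives
$$
D^{\rm wc}_\theta(N_{\varepsilon,d})\le2\Delta+1+\frac{\Delta_kt_k}{1-\varepsilon}\le2\Delta+1+\frac{1+6\varepsilon}{1-\varepsilon}(D+\Delta)\le D+13\varepsilon d+6 .
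$$
In the last step we used $(1+6\varepsilon)/(1-\varepsilon)\le1+8.4\varepsilon\le2.4$ and $\Delta\le\varepsilon d+1$. ∎

*Proof of Theorem 5.* Write $D_\theta:=D^{\rm st}_\theta(N)$ and $\varepsilon_j:=64(\log j)/j$. Fix a universal integer $j_0\ge5$ such that $\varepsilon_j\le1/6$ for $j\ge j_0$, and note that $\sum_{j\ge j_0}j^{-2}\le1/4$.

For each integer $j\in[j_0,\log\gamma]$, apply Theorem 4 with $\varepsilon=\varepsilon_j$, $d=d_j:=\gamma e^{-j}$ and $K=j^3$. After truncation, we obtain a procedure $N_j$ with finite patience at least $j^3\gamma$, and
$$
D^{\rm wc}_\theta(N_j)\le W_{j,\theta}:=D_\theta+13\varepsilon_jd_j+6\qquad\text{whenever }D_\theta\le d_j.\tag{11}
$$
In each part we construct a procedure $N'\le\lceil2\gamma\rceil$ with patience at least $\gamma$ such that, for all these $j$,
$$
D^{\rm wc}_\theta(N')\le\frac{W_{j,\theta}+2(d_j/j+1)}{(1-1/j)^2}\qquad\text{whenever }D_\theta\le d_j.\tag{12}
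$$
This implies (3). Indeed, if $L_\theta\ge j_0$, take $j=\lfloor L_\theta\rfloor$. Then $j\le\log\gamma$ and $D_\theta\le d_j\le eD_\theta$, so (12) has the required form. If $L_\theta<j_0$, then $\lceil2\gamma\rceil\le2e^{j_0}D_\theta+1$ and $(\log L_\theta)/L_\theta$ is bounded below, so (3) holds for large enough $C$.

(a) Apply Theorem 1(a) to $N_j$ with threshold $j^2\gamma$. This gives a prior $\pi_j$ with $D^{\rm wc}_\theta(T_{\pi_j,j^2\gamma})\le W_{j,\theta}/(1-1/j)$ whenever $D_\theta\le d_j$. Let $\pi$ be $\sum_jj^{-2}\pi_j$, with the remaining mass placed at $\theta=0$. Then $T_{\pi,\gamma}\le T_{\pi_j,j^2\gamma}$ for each $j$, which gives (12). Also $R^\pi_{0,n}\ge3n/4$, so $T_{\pi,\gamma}\le\lceil2\gamma\rceil$.

(b) Group the data into blocks of length $b_j:=\lceil d_j/j\rceil$. The normalised block sums follow the Gaussian model with parameter $\sqrt{b_j}\,\theta$. By simulating the deviations from the block means, we may regard $\lceil N_j/b_j\rceil$ as a randomised procedure for this stream. Its patience is at least $j^3\gamma/b_j$, and its stationary delay is at most $W_{j,\theta}/b_j+1$ when $D_\theta\le d_j$.

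Theorem 1(a) gives a mixture rule for the block stream with threshold $j^2\gamma/b_j$. When $D_\theta\le d_j$, its mean stopping time after an immediate change is at most
$$
t:=\frac{W_{j,\theta}/b_j+1}{1-1/j}\le C_1j .
$$
Retain in its statistic only the $h_j:=\lceil C_1j^2\rceil$ most recent starting blocks, and let $T_j$ be the resulting declaration time, in the original time units.

Dropping terms lowers the statistic, so $\mathbb P_0(T_j\le m)\le m/(j^2\gamma)$ by Lemma 8(a). On any group of $h_j$ consecutive blocks, the retained statistic is at least that of a mixture rule started afresh on that group. Lemma 9 therefore gives $D^{\rm wc}_\theta(T_j)\le b_j+b_jt/(1-1/j)$ when $D_\theta\le d_j$.

Thus $N':=\lceil2\gamma\rceil\wedge\min_jT_j$ satisfies (12). For $m<2\gamma$ we have $\mathbb P_0(N'>m)\ge1-m/(4\gamma)\ge1/2$, so its patience is at least $\gamma$. Finally, $N'$ is non-randomised, and apart from bounded counters it stores $\sum_j(h_j+1)\le C_2\log^3(e\gamma)$ vectors in $\mathbb R^p$. ∎

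## 5 Auxiliary results

The first three lemmas are standard; for Lemma 7, compare Shiryaev (1963) and Pollak and Tartakovsky (2009).

**Lemma 7.** *(a) Under $\mathbb P_0$, for every $u\in\mathbb N_0$, the state $H_u$ has law $\mu$ and is independent of $(X_n,U_n)_{n>u}$. In particular, $(X_n,\xi_n)_{n\ge1}$ is stationary and $\mathbb E_0\xi_n=1/\gamma$.*

*(b) For every $Q$, we have $\mathbb E_{0,Q}\tau_1=D^{\rm st}_Q(N)$. If $Q$ is i.i.d., then $\mathbb E_{0,Q}\tau_2\le2D^{\rm av}_Q(N)$.*

*Proof.* (a) For a measurable set $S$ of strings of length $k+1$,
$$
\mathbb P_0(H_1\in S)=\gamma^{-1}\mathbb P_0\{N>k+1,\ (X_i,U_i)_{i\le k+1}\in S\}=\mu(S).
$$
The probability that $H_1$ is empty is $\gamma^{-1}\sum_{k\ge0}\mathbb P_0(N=k+1)=1/\gamma$, which is also the mass of the empty string under $\mu$. Thus $\mu$ is invariant. The independence holds because $H_u$ is a function of $H_0$ and $(X_n,U_n)_{n\le u}$.

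(b) Conditioning on the length $z$ of $H_0$ gives $\mathbb E_{0,Q}\tau_1=\gamma^{-1}\sum_z\mathbb E_{z,Q}(N-z)_+$. If $Q$ is i.i.d. and this is finite, then $\tau_2-\tau_1$ has the law of $N$ under $\mathbb P_{0,Q}$. Its mean is at most $D^{\rm av}_Q(N)$. ∎

**Lemma 8.** *Let $\pi$ be a prior and $T:=T_{\pi,A}$.*

*(a) We have $\mathbb E_0T\ge A$, and $\mathbb P_0(T\le m)\le m/A$ for all $m\in\mathbb N$.*

*(b) If $T^{(z)}$ denotes $T$ applied to $X_{z+1},X_{z+2},\ldots$, then $T\le z+T^{(z)}$. Consequently $D^{\rm wc}_\theta(T)=\mathbb E_{0,\theta}T$.*

*Proof.* Under the null, $R^\pi_{0,n}-n$ is a martingale. Optional stopping gives $A\,\mathbb P_0(T\le m)\le\mathbb E_0(T\wedge m)$, and (a) follows. The first claim in (b) holds because $R^\pi_{0,z+n}\ge R^\pi_{z,z+n}$. Under $\mathbb P_{z,\theta}$, the variable $T^{(z)}$ is independent of $\mathcal F_z$ and has mean $\mathbb E_{0,\theta}T$, which gives the second. ∎

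**Lemma 9.** *Let $T\ge1$ be a stopping time for an i.i.d. sequence, with mean $t<h$ for some $h\in\mathbb N$. Apply $T$ afresh to successive groups of $h$ terms, until it stops within a group. The expected total number of terms used is at most $t/(1-t/h)$.*

*Proof.* By Wald's identity the expectation is $\mathbb E(T\wedge h)/\mathbb P(T\le h)$. By Markov's inequality, $\mathbb P(T>h)\le t/h$. ∎

We also use the following two published results.

**Lemma 10** (Fan, 1972). *Let $\mathcal M$ be a non-empty, compact, convex subset of a Hausdorff topological vector space. Let $\varphi:\mathcal M\times\mathcal M\to\mathbb R$ be lower semicontinuous in its first argument and quasi-concave in its second. Then there exists $\pi\in\mathcal M$ with $\sup_{\pi'}\varphi(\pi,\pi')\le\sup_{\pi'}\varphi(\pi',\pi')$.*

**Lemma 11** (Nelson, 1973). *Let $q\in\mathbb N$ and $\rho\in[0,1]$, and let $f:\mathbb R^q\to\mathbb R$ be bounded and measurable. Then $\|\mathcal O_\rho f\|_2\le\|f\|_{1+\rho^2}$, where the norms are taken under the standard Gaussian measure.*
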